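\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Smoothed Complexity of Deciding Detectability\\ in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete event system (DES) is weakly detectable if, along some trajectory, the observations eventually determine its state. Masopust showed that deciding this is PSpace-complete already for partially ordered deterministic automata. We ask whether the hardness survives random changes of the model, and whether a simple structure helps once such changes are made. We fix an alphabet with $k$ observable events, take an arbitrary $n$-state DES, and add every possible observable transition independently with probability $r/n$, where $r\le\ln n$. For $k\ge4$, one unobservable event, and every constant $r<\ln(k-1)$, weak (periodic) detectability of perturbed partially ordered deterministic automata is PSpace-hard under randomized reductions. For $r\ge\ln k+2\ln\ln k+O(1)$, a polynomial-time algorithm answers correctly with probability $1-O(1/n)$, whatever the original DES. For $k\ge3$, we also determine the worst-case size of the perturbed observer, up to a polynomial factor and a constant in the second exponent. Here the structure matters. If the original DES is partially ordered, deterministic, or arbitrary, then observers of size $2^{n^{\Omega(1)}}$ persist up to $r$ of order $1$, $\log\log n$, or $\sqrt{\log n}$, respectively, and no further. For $k\ge4$, the same three orders separate PSpace-hardness from subexponential time when the initial states are chosen after the perturbation.
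\end{abstract}

\section{Introduction}

Detectability asks whether someone who sees only some of the events of a discrete event system (DES) can eventually tell its state. Shu, Lin, and Ying~\cite{SLY} introduced four variants. The strong variants concern all trajectories, the weak variants concern at least one, and the periodic variants require the state to be known only from time to time. The strong variants can be tested in polynomial time~\cite{SL}. The weak variants are tested on the observer, that is, by the subset construction, and Zhang~\cite{Zhang} proved that they are PSpace-complete.

Masopust~\cite{Mas} asked whether a simple structure makes the weak variants tractable. He proved that they stay PSpace-complete for partially ordered deterministic automata, whose only cycles are self-loops. He concluded that structural simplicity does not help and that the intractability extends to all practical cases.

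A worst-case reduction supports such conclusions only in part, because its instances may depend on every single transition being in the right place. The standard way to test this is the smoothed analysis of Spielman and Teng~\cite{ST}: an adversary chooses the instance, and the instance is then perturbed at random. In this paper, we carry out this analysis for weak detectability and for the observer. The alphabet is fixed and has $k$ observable events. The perturbation adds, on average, $r$ random transitions for every state and observable event, where $r\le \ln n$ and $n$ is the number of states.

We first show that the complexity changes at $r=(1+o(1))\ln k$, where $o(1)$ refers to growing $k$. For $k\ge4$ and every constant $r<\ln(k-1)$, weak (periodic) detectability is PSpace-hard under randomized reductions, even if the original system is a partially ordered deterministic automaton with one unobservable event (Theorem~\ref{thm:hard}). Thus the hardness withstands noise that outnumbers the observable transitions of the system itself. For $r\ge\ln k+2\ln\ln k+O(1)$, a truncated observer of polynomial size gives the correct answer with probability $1-O(1/n)$, for every original system (Theorem~\ref{thm:easy}). Both statements carry over to current-state opacity.

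We then show that noise separates structural classes whose worst-case complexity is the same. Let $s=(\ln n)/r$. For $k\ge3$, the worst-case size of the perturbed observer is, up to a polynomial factor and with high probability,
\[
  2^{2^{\Theta(\min\{\log n,\ \varphi(s)\})}},
\]
where $\varphi$ depends on the class of the original system as in Table~\ref{tab} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, at some noise levels every partially ordered DES has a polynomial observer with high probability, while some deterministic DESs do not. If the initial states may be chosen after the perturbation and $k\ge4$, then the third column of the table is also the border between PSpace-hardness and subexponential time for weak (periodic) detectability (Theorem~\ref{thm:adaptive}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Original DES & $\varphi(s)$ & Size $2^{n^{\Omega(1)}}$ up to & Polynomial size from\\ \hline
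partially ordered & $s$ & $r\asymp1$ & $r\asymp\log n/\log\log n$\\
deterministic & $s\log(2s)$ & $r\asymp\log\log n$ & $r\asymp\log n\,\log\log\log n/\log\log n$\\
arbitrary & $s^2$ & $r\asymp\sqrt{\log n}$ & $r\asymp\log n/\sqrt{\log\log n}$
\end{tabular}
\caption{The observer of a perturbed DES, for a fixed alphabet with $k\ge3$}
\label{tab}
\end{table}

Adding random edges to an arbitrary graph goes back to Bohman, Frieze, and Martin~\cite{BFM}. The model closest to ours is that of Flaxman and Frieze~\cite{FF}, who studied connectivity problems in digraphs perturbed by sparse random digraphs. The subset construction has been studied on fully random automata. Tabakov and Vardi~\cite{TV} did so experimentally, Baburin and Cotterell~\cite{BC} gave polynomial bounds for almost all sufficiently dense automata, and Carayol et al.~\cite{CDKN} showed that one transition added to a random deterministic automaton makes the expected state complexity superpolynomial. None of these three works starts from an adversarial automaton, and we know of no earlier smoothed analysis of detectability or of the subset construction.

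\section{Preliminaries and Definitions}

We fix an alphabet $\Sigma$, divided into the observable events $\Sigma_o$ and the unobservable events $\Sigma_{uo}$, and put $k=|\Sigma_o|\ge2$. Constants may depend on $\Sigma$ unless they are called absolute, and $\log$ is to base two. The projection $P$ erases the unobservable events of a word.

A \emph{DES} is a tuple $G=(Q,\Sigma,\delta,I)$ with $n=|Q|$ states, transitions $\delta\subseteq Q\times\Sigma\times Q$, and a nonempty set $I$ of initial states. We write $\delta(q,a)$ for the set of $a$-successors of $q$. As in~\cite{SL,Mas}, every state has an outgoing transition and no cycle consists of unobservable events only. A DES is \emph{deterministic} if $|\delta(q,a)|\le1$ for all $q$ and $a$. It is \emph{partially ordered} if no path returns to a state that it has left. A \emph{poDFA} is a partially ordered deterministic DES with one initial state. We use nondeterministic and deterministic finite automata (NFAs and DFAs) as language acceptors in the usual way.

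The \emph{observation} of a path is the projection of its label. For $X\subseteq Q$ and $w\in\Sigma_o^*$, let $R(X,w)$ be the set of ends of the paths that start in $X$ and have observation $w$. We write $R(p,w)$ for $R(\{p\},w)$. The sets $R(I,w)$ are the \emph{estimates}. The \emph{observer} has the nonempty estimates as states and the transitions $(R(I,w),a,R(I,wa))$. If $\Delta(q,a)=R(\delta(q,a),\varepsilon)$ for $a\in\Sigma_o$, then
\[
  R(X,wa)=\bigcup_{q\in R(X,w)}\Delta(q,a).
\]
We also put $R^-(Y,w)=\{p\mid R(p,w)\cap Y\ne\emptyset\}$. This is the operator $R$ of the \emph{reversed} system, in which all transitions are turned around, applied to the mirror image of $w$. Clearly,
\begin{equation}\label{eq:meet}
  R(X,uv)\cap Y\neq\emptyset\iff R(X,u)\cap R^-(Y,v)\ne\emptyset .
\end{equation}

A \emph{pattern of length $\ell$} over an alphabet $\Gamma$ is a language $A_0^*a_1A_1^*\cdots a_\ell A_\ell^*$ with $a_i\in\Gamma$ and $A_i\subseteq\Gamma$, where $\emptyset^*=\{\varepsilon\}$. It is accepted by a partially ordered NFA with $\ell+1$ states.

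\section{The Perturbed Detectability Problems}

A \emph{trajectory} is an infinite path that starts in an initial state. The prefixes of its observation give an infinite sequence of estimates.

\begin{defn}[Weak (periodic) detectability]
A DES is \emph{weakly detectable} if, along some trajectory, all but finitely many estimates are singletons. It is \emph{weakly periodically detectable} if, along some trajectory, singleton estimates occur infinitely often and with bounded gaps.
\end{defn}

The first property implies the second. By Shu and Lin~\cite{SL}, the first holds if and only if the observer has a cycle of singletons, and the second holds if and only if it has a cycle through a singleton.

\begin{defn}[Perturbation]
Let $0<r\le\ln n$. The \emph{noise} $N$ contains every triple of $Q\times\Sigma_o\times Q$ independently with probability $r/n$. The \emph{perturbed DES} is $G_r=(Q,\Sigma,\delta\cup N,I)$.
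\end{defn}

The system $G_r$ again satisfies the two assumptions on a DES. Structural restrictions always refer to $G$, and the algorithms receive only $G_r$. A statement holds \emph{with high probability} if its probability tends to one as $n\to\infty$, uniformly in $G$ and $r$. Throughout, $n$ is sufficiently large.

A \emph{pair} is an element $(q,a)$ of $Q\times\Sigma_o$, and $N(q,a)=\{q'\mid(q,a,q')\in N\}$. These sets are independent for different pairs. In $G_r$, the set $\Delta(q,a)$ contains $N(q,a)$ and is determined by it, because the unobservable transitions are not perturbed.

\section{Complexity of Deciding Weak Detectability under Noise}

\subsection{Low noise}

Every fixed part of polynomial size is almost certainly hit by the noise, but a part of logarithmic size is spared with inverse polynomial probability. We therefore begin by splitting a PSpace-hard problem into independent tests of logarithmic size. The idea of listing the ways in which a word can fail to encode a computation is due to Meyer and Stockmeyer~\cite{MS}, and Kr\"otzsch, Masopust, and Thomazo~\cite{KMT} used it for partially ordered NFAs. We add binary addresses to keep each test short.

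\begin{lem}\label{lem:patterns}
Let $\Gamma\supseteq\{0,1,\#\}$ be a fixed alphabet. Given patterns $M_1,\dots,M_T$ over $\Gamma$ of length $O(\log T)$, it is PSpace-hard to decide whether some word of $\Gamma^*$ lies in none of them.
\end{lem}

\begin{proof}
We reduce from corridor tiling, which is PSpace-complete~\cite{Chl}. The input is a set $D$ of tiles, relations $H,V\subseteq D^2$, and rows $f,f'\in D^\ell$. The question is whether there is a sequence of rows from $f$ to $f'$ in which all horizontal neighbors are in $H$ and all vertical neighbors are in $V$.

Encode tile $t$ in column $i$ by the block $\langle i,t\rangle=110\,x_10\,x_20\cdots x_b0$, where $x_1\cdots x_b$ is a binary code of $(i,t)$ and $b=\lceil\log(\ell|D|)\rceil$. In a concatenation of blocks and symbols $\#$, the factor $11$ occurs only at the beginning of a block, so blocks occur only where they were written. Consider the following conditions on $y\in\Gamma^*$.
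\begin{enumerate}
\item The word $y$ begins with $\#$, and $y\ne\#$.
\item Every $\#$ that is not the last letter is followed by a block $\langle1,t\rangle$. Every $\langle i,t\rangle$ with $i<\ell$ is followed by some $\langle i+1,t'\rangle$ with $(t,t')\in H$. Every $\langle\ell,t\rangle$ is followed by $\#$.
\end{enumerate}
They say that $y$ is a nonempty sequence of horizontally correct rows, enclosed and separated by $\#$. The words that violate them form a union of patterns of the forms $x$, $x\Gamma^*$, $\Gamma^*x$, and $\Gamma^*x\Gamma^*$ with $|x|\le2(2b+3)$. There are polynomially many such patterns. We add
\begin{align*}
&\Gamma^*\langle i,t\rangle\{0,1\}^*\#\{0,1\}^*\langle i,t'\rangle\Gamma^* &&\text{for }(t,t')\notin V,\\
&\#\{0,1\}^*\langle i,t\rangle\Gamma^* &&\text{for }t\ne f_i,\\
&\Gamma^*\langle i,t\rangle\{0,1\}^*\# &&\text{for }t\ne f'_i .
\end{align*}
A word avoids all the patterns if and only if it encodes a tiling. By repeating patterns, we make $T$ at least the size of the input, and then all lengths are $O(\log T)$.
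\end{proof}

A reduction can supply many copies of every test, but it does not know which copies the noise will spare. We let the trajectory choose the copies, and we force it to choose one for every test.

\begin{thm}\label{thm:hard}
Let $k\ge4$, let $\Sigma$ contain an unobservable event, and let $0<r<\ln(k-1)$ be a constant. There is $\pi=\pi(k,r)>0$, with $\pi\to1$ as $r\to0$, such that every problem in PSpace has a polynomial-time map from its instances to poDFAs $G$ with the following properties.
\begin{enumerate}
\item For a negative instance, $G_r$ is not weakly periodically detectable, whatever the noise.
\item For a positive instance, $G_r$ is weakly detectable with probability at least $\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\tau$ be unobservable, and write $\Sigma_o=\Gamma\cup\{\diamond\}$ with $\Gamma\supseteq\{0,1,\#\}$ and $d=|\Gamma|=k-1$. Take patterns $M_1,\dots,M_T$ as in Lemma~\ref{lem:patterns}, where we may assume that $T$ is large. The numbers $B,h=O(\log T)$ are chosen below.

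A \emph{checker} for the pattern $A_0^*a_1\cdots a_\ell A_\ell^*$ has the states $z,q_0,\dots,q_\ell,q_0',\dots,q'_{\ell-1}$. The waiting state $z$ has self-loops under $\Gamma$, and $q_i$ has self-loops under $A_i$. The other transitions are
\[
 (z,\diamond,q_0),\qquad (q_i,\tau,q_i'),\quad(q_i',a_{i+1},q_{i+1})\quad(0\le i<\ell),\qquad(q_\ell,\diamond,\star).
\]

The system $G$ consists of $T$ stages and of the states $e,c,\clubsuit,\star$. Stage $i$ has $B$ disjoint complete $d$-ary trees of depth $h$, in which the edges leaving an inner node are labeled by the events of $\Gamma$. Every leaf $f$ has its own checker for $M_i$, attached by $(f,\tau,z)$. It also has its own chain $f=f_1,f_2,\dots,f_B$ with the transitions $(f_j,0,f_{j+1})$. Event $1$ leads from $f_j$ to the $j$th root of stage $i+1$, or to $e$ if $i=T$. We add $(e,\diamond,c)$, $(c,\diamond,\clubsuit)$, and $(\star,\tau,\clubsuit)$, self-loops under $\Gamma$ at $c$, and self-loops under $\Sigma_o$ at $\clubsuit$ and $\star$. The tree states, the chain states, and $e$ are the \emph{control states}. Every observable event that is still undefined at a control state leads to $\star$. The initial state is the first root of stage~1. Then $G$ is a poDFA of polynomial size.

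Every $w\in\Sigma_o^*$ labels a unique path from the initial state without $\tau$, which we call the \emph{main path}. If the main path of $x$ ends in $e$, then $x\in\Gamma^*$, and the estimate of $x$ in $G$ consists of $e$ and of the waiting state of one checker for every $M_i$.

Suppose that the patterns cover $\Gamma^*$, and consider the end of the main path of a word $w$. It is a control state only if $|w|<n$. If it is $\star$, then the estimate contains $\star$ and $\clubsuit$. If it is $c$, then $w=x\diamond y$ with $x$ as above and $y\in\Gamma^*$. Since $y$ lies in some $M_i$, the estimate contains $c$ and the last state of a checker. If it is $\clubsuit$, then $w=x\diamond y\diamond y'$, and for the same reason the estimate contains $\star$ and $\clubsuit$. Thus every word of length at least $n$ has an estimate with at least two states. Noise only enlarges estimates, which proves the first claim.

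Now suppose that $y\in\Gamma^*$ lies in no pattern. Call a pair $(q,a)$ \emph{quiet} if $N(q,a)=\emptyset$, and call a state quiet if all its pairs are quiet. A leaf is \emph{perfect} if all states of its chain and its checker are quiet. A root is \emph{good} if a path of quiet pairs in its tree leads to a perfect leaf. Assume that
\begin{equation}\label{eq:good}
\text{the initial root is good, every later stage has a good root, and $e,c,\clubsuit$ are quiet.}
\end{equation}
The chain of a perfect leaf leads to every root of the next stage. Hence there is $x\in\Gamma^*$ whose main path reaches $e$ through quiet pairs and perfect leaves only. By induction, the estimates of $G_r$ along $x\diamond y\diamond0^\omega$ are those of $G$. After the second $\diamond$ they equal $\{\clubsuit\}$, so $G_r$ is weakly detectable.

It remains to bound the probability of~\eqref{eq:good}. Fix $\lambda$ with $1/d<\lambda<e^{-r}$. Pairs are quiet independently, with probability $(1-r/n)^n\ge\lambda$. By monotonicity, we may assume that this probability is $\lambda$. Let $\mu=d\lambda>1$. The number $Z$ of leaves reached from a given root through quiet pairs is the $h$th generation of a branching process with offspring mean $\mu$ and variance $\mu(1-\lambda)$. Therefore $\mathbb EZ=\mu^h$ and $\operatorname{Var}Z\le(1-\lambda)\mu^{2h}/(\mu-1)$. By Cantelli's inequality,
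\[
 \Pr[Z\ge\mu^h/2]\ \ge\ \gamma:=\Bigl(1+\frac{4(1-\lambda)}{\mu-1}\Bigr)^{-1},
\]
and $\gamma$ does not depend on $h$. Put $B=\lceil(4/\gamma)\ln T\rceil$. A chain and a checker have $O(\log T)$ states, so a leaf is perfect with probability at least $T^{-\kappa}$ for a constant $\kappa$. This is independent of the other leaves and of the inner nodes. Let $h$ be the least integer with $\mu^h\ge2T^{\kappa+1}$. Then the roots are good independently, each with probability at least $\gamma(1-e^{-T})\ge\gamma/2$. The probability that some stage has no good root is at most $T(1-\gamma/2)^B\le1/T$.

Thus~\eqref{eq:good} has probability at least $\gamma\lambda^{3k}-o(1)$, and we can take $\pi=\gamma\lambda^{3k+1}$. As $r\to0$, we can let $\lambda\to1$, and then $\pi\to1$.
\end{proof}

For rational $r$, the noise can be sampled efficiently. Suppose that a polynomial-time algorithm decided weak (periodic) detectability of $G_r$ correctly with high probability for all poDFAs $G$. Running it on independent perturbations would then give $\mathrm{PSpace}=\mathrm{BPP}$.

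\subsection{High noise}

In this subsection, $R$ and $\Delta$ refer to $G_r$, and
\[
 r\ \ge\ r_k:=\ln k+2\ln\ln k+C_0 .
\]
The absolute constant $C_0$ is chosen so that all $r\ge r_k$ satisfy
\[
 r\ge200\qquad\text{and}\qquad\theta:=2kr^2e^{4-r}\le1/2 .
\]
This is possible because $\theta$ decreases for $r\ge2$ and equals $2e^{4-C_0}(r_k/\ln k)^2$ at $r=r_k$. The lemmas below use nothing about $G$. Hence they also apply to the reversed system, whose noise has the same distribution.

We show that an estimate either stays within a small set of states or quickly covers more than half of the system. Call a set of states \emph{large} if it has more than $n/2$ elements.

\begin{lem}\label{lem:expand}
With probability $1-e^{-\Omega(n)}$, the following holds for all $X\subseteq Q$ and $a,b\in\Sigma_o$. If $X$ is large, then $R(X,a)$ is large. If $|X|\ge n/(4r)$, then $R(X,ab)$ is large.
\end{lem}

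\begin{proof}
Write $N(X,a)=\bigcup_{q\in X}N(q,a)$. If $|X|=\lceil n/(4r)\rceil$, then the states belong to $N(X,a)$ independently, each with probability at least $1-e^{-1/4}>0.22$. By Hoeffding's inequality, $|N(X,a)|<n/10$ has probability at most $e^{-n/40}$. There are at most $(4er)^{n/(4r)+1}\le e^{n/80}$ such sets $X$. Next, the probability that some set of at least $n/10$ states has no noise $a$-transition into some set of at least $n/2$ states is at most $4^ne^{-rn/20}\le e^{-n}$. Outside these events, one observable event takes any $n/(4r)$ states to at least $n/10$ states, and any $n/10$ states to a large set.
\end{proof}

Fix a nonempty set $X\subseteq Q$. For a set $W$ of pairs, let
\[
 K(W)=R(X,\varepsilon)\cup\bigcup_{(q,a)\in W}\Delta(q,a).
\]
The set $W$ is \emph{reachable from $X$} if its pairs can be listed so that the state of each pair lies in $K(W')$, where $W'$ is the set of the preceding pairs. A \emph{pocket} of $X$ is either the empty set or a set $W$ reachable from $X$ with
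\[
 |K(W)|\le2|W|\qquad\text{and}\qquad|W|\le n/r .
\]

We count pockets as one counts connected sets in percolation theory. The \emph{exploration from $X$ guided by a binary string $\beta$} maintains a set of known states, initially $R(X,\varepsilon)$. Whenever states become known, their pairs enter a queue in a fixed order. In step $i$, the next pair $(q,a)$ leaves the queue. If the $i$th bit of $\beta$ is $1$, then $N(q,a)$ is \emph{revealed} and the states of $\Delta(q,a)$ become known. Otherwise, the pair is skipped. The exploration ends when the queue or the string is exhausted.

For a fixed $\beta$, each revealed set is independent of the past, since no pair is treated twice. Suppose that $W$ is reachable from $X$ and $|K(W)|\le g$. Then, for some $\beta$ of length $kg$ with $|W|$ ones, the exploration reveals exactly the pairs of $W$ and ends with the known set $K(W)$. Indeed, let the bits record whether the successive pairs belong to $W$, and pad with zeros.

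\begin{lem}\label{lem:pocket}
For every $j\ge1$, the probability that $X$ has a pocket with at least $j$ pairs is at most $2\theta^j$.
\end{lem}

\begin{proof}
Since $\theta\le1/2$, it suffices to prove the bound $\theta^j$ for pockets with exactly $j\le n/r$ pairs. There are $\binom{2kj}{j}\le(2ek)^j$ strings $\beta$ of length $2kj$ with $j$ ones. Fix one, and abort its exploration as soon as more than $2j$ states are known.

Let $\xi_i$ be the number of previously unknown states in the $i$th revealed set. Given the past, $\xi_i$ is binomial with mean at least $(n-2j)r/n\ge r-2$. Hence the conditional expectation of $r^{-\xi_i}$ is at most $e^{-(r-2)(1-1/r)}\le e^{3-r}$. Let $Y=r^{-(\xi_1+\dots+\xi_j)}$ if $j$ sets are revealed, and $Y=0$ otherwise. Then $\mathbb EY\le e^{(3-r)j}$. If the exploration reveals a pocket with $j$ pairs, then $Y\ge r^{-2j}$. By Markov's inequality, this has probability at most $(r^2e^{3-r})^j$. Summing over $\beta$ gives $\theta^j$.
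\end{proof}

A word $w\in\Sigma_o^*$ \emph{uses} the pair $(q,a)$ if $w$ has a prefix $ua$ with $q\in R(X,u)$. Fix a pocket $W$ of $X$ that is maximal under inclusion. We say that $w$ \emph{escapes from $X$} if it uses a pair outside $W$. Put $m=\lceil\log n\rceil+1$. The next lemma is deterministic, and so it applies to all words at once.

\begin{lem}\label{lem:escape}
Assume the conclusion of Lemma~\ref{lem:expand} and $|W|\le n/(2r)$. If $w$ escapes from $X$ and $|v|\ge m$, then $R(X,wv)$ is large.
\end{lem}

\begin{proof}
By moving letters from $w$ to $v$, we may assume that no proper prefix of $w$ escapes. Let $w_j$ be $w$ followed by the first $j$ letters of $v$. Let $V_j$ be the set of pairs outside $W$ used by $w_j$, and let $V_{-1}=\emptyset$. Then $V_0\neq\emptyset$, and $W\cup V_j$ is reachable from $X$. We claim that, for $0\le j<m$,
\begin{equation}\label{eq:known}
 |K(W\cup V_j)|\le2|W|+|V_{j+1}| .
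\end{equation}
Let $S$ be the union of the sets $R(X,u)$ over all prefixes $u$ of $w_j$. Every state of $S$ is the state of a pair used by $w_{j+1}$. If $W=\emptyset$, then $K(V_j)=S$, and~\eqref{eq:known} follows. Otherwise, $K(W\cup V_j)\subseteq K(W)\cup S$ and $|K(W)|\le2|W|$. A state outside $K(W)$ has no pair in $W$, so $|S\setminus K(W)|\le|V_{j+1}|$. This proves~\eqref{eq:known}.

By maximality, $W\cup V_j$ is not a pocket. Hence~\eqref{eq:known} gives $|V_{j+1}|>2|V_j|$ as long as $|W|+|V_j|\le n/r$. There is therefore a least $j\le\lceil\log n\rceil$ with $|W|+|V_j|>n/r$. For this $j$,
\[
 |V_j\setminus V_{j-1}|\ge|V_j|/2>n/(4r).
\]
Write $w_j=ua$. All pairs of $V_j\setminus V_{j-1}$ have the form $(q,a)$ with $q\in R(X,u)$, so $|R(X,u)|>n/(4r)$. By Lemma~\ref{lem:expand}, the set $R(X,w_{j+1})$ is large, and so is $R(X,wv)$.
\end{proof}

\begin{thm}\label{thm:easy}
There is a polynomial-time algorithm that, for every $n$-state DES $G$ and every $r$ with $r_k\le r\le\ln n$, correctly decides weak (periodic) detectability of $G_r$ with probability $1-O(1/n)$ over the noise.
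\end{thm}

\begin{proof}
The algorithm constructs the observer, but it does not compute the successors of large estimates. It answers no if it finds more than $n^2k^{m+1}$ estimates that are not large. Otherwise, it checks the cycle conditions of Shu and Lin on the constructed part. This takes polynomial time, because $k^m=O(n^{\log k})$.

By Lemmas~\ref{lem:expand} and~\ref{lem:pocket}, with probability $1-O(1/n)$, the conclusion of Lemma~\ref{lem:expand} holds and a maximal pocket $W$ of $I$ has fewer than $\log n$ pairs. Assume this. If $W=\emptyset$, then only $\varepsilon$ does not escape from $I$. Otherwise, the estimate of a word that does not escape is a subset of $K(W)$. In both cases, such words give at most $4^{|W|}\le n^2$ estimates.

By Lemma~\ref{lem:escape}, an estimate that is not large equals $R(I,uv)$, where $u$ does not escape and $|v|\le m$. Hence the limit $n^2k^{m+1}$ is not exceeded. Since the successors of large estimates are large, every cycle of the observer through a singleton lies in the constructed part.
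\end{proof}

A DES is \emph{current-state opaque} with respect to a secret $S\subseteq Q$ if no nonempty estimate is a subset of $S$~\cite{SH}.

\begin{cor}
Under their respective assumptions, Theorems~\ref{thm:hard} and~\ref{thm:easy} hold with failure of current-state opacity in place of weak (periodic) detectability, where the secret is fixed before the perturbation.
\end{cor}

\begin{proof}
In the proof of Theorem~\ref{thm:hard}, take $S=\{\clubsuit\}$. For a negative instance, every estimate contains a state other than $\clubsuit$. For a positive instance, \eqref{eq:good} yields the estimate $\{\clubsuit\}$.

For the algorithm, let $F=Q\setminus S$, which we may assume to be nonempty. Run the truncated construction from $I$, and also from $F$ in the reversed system, this time keeping the empty set. With probability $1-O(1/n)$, the analysis above applies to both runs. Estimates that are not large are tested directly. Suppose that a large estimate $R(I,w)$ misses $F$. Write $w=uv$, where $u$ is the shortest prefix with a large estimate. The first run finds $R(I,u)$. By~\eqref{eq:meet}, the set $R^-(F,v)$ is disjoint from $R(I,u)$. Hence it is not large, and the second run finds it. Conversely, if a large $R(I,u)$ is disjoint from $R^-(F,v)$, then $R(I,uv)$ is a large subset of $S$. It thus suffices to test the constructed sets for disjointness.
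\end{proof}

\section{Size of the Observer under Noise}

A poDFA is both partially ordered and deterministic, so the results above do not distinguish the three classes of Table~\ref{tab}. We now show that the full observer does. For partially ordered, deterministic, and arbitrary DESs, let $\varphi(x)$ be $x$, $x\log(2x)$, and $x^2$, respectively. Put
\[
 s=\frac{\ln n}{r}\ge1,\qquad \psi=\min\{\log n,\ \varphi(s)\}.
\]
In each case, $\varphi$ is increasing, $\varphi(x)\ge x$ for $x\ge1$, and
\begin{equation}\label{eq:phi}
 \varphi(tx)\le t^2\varphi(x)\qquad\text{for }t\ge1\text{ and }x\ge2 .
\end{equation}

\subsection{The upper bound}

The proof shows that the perturbed system retains information about the distant past only in parts with $O(s)$ states and in one factor of the observation of length $O(\log n)$. The function $\varphi$ measures how many different behaviors such parts can have.

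\begin{thm}\label{thm:upper}
There is a constant $C$ with the following property. Let $G$ be an $n$-state DES from one of the three classes, and let $0<r\le\ln n$. With high probability, for all sets of initial states simultaneously, the observer of $G_r$ has at most $n^C2^{2^{C\psi}}$ states.
\end{thm}

\begin{proof}
If $r<r_k$ or $\varphi(s)\ge\log n$, then $\psi=\Omega(\log n)$ and the trivial bound $2^n$ suffices. So let $r\ge r_k$ and $\psi=\varphi(s)$. We have $\theta\le e^{-cr}$ for a constant $c>0$. By Lemma~\ref{lem:pocket} and a union bound, there is an integer $g=O(s)$, $g\ge2$, such that with high probability all pockets of all singletons have at most $g/2$ pairs. We assume this and the conclusion of Lemma~\ref{lem:expand}, both for $G_r$ and for its reverse.

For every state $p$, fix a maximal pocket $W_p$ of $\{p\}$. If $W_p\ne\emptyset$, let $H_p$ be the subsystem of $G_r$ with the states $K(W_p)$, their unobservable transitions, and the transitions $(x,a,y)$ with $(x,a)\in W_p$. It has at most $g$ states. If a word $u$ does not escape from $p$, then all paths from $p$ with observation $u$ lie in $H_p$.

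Call a family $\mathcal L$ of languages a \emph{cover} if it contains $\{\varepsilon\}$ and has the following property. For every path from $p$ to $x$ in any $H_p$, some $L\in\mathcal L$ contains the observation of the path and satisfies $x\in R(p,u)$ for all $u\in L$. Let $\mathcal L$ be a cover, and let $\mathcal L^-$ be a cover for the reversed system.

\medskip\noindent\emph{Step 1: for every $I$, there are at most $k^{2m+2}\,2^{(k+1)(|\mathcal L|+|\mathcal L^-|)}$ estimates.}

The \emph{signature} of a word records which of the languages $L$ and $La\Sigma_o^*$, for $L\in\mathcal L$ and $a\in\Sigma_o$, contain it. Let $u$ and $u'$ have the same signature. We claim that, for every $p$, either both escape from $p$, or neither does and $R(p,u)=R(p,u')$.

If $W_p=\emptyset$, then exactly the nonempty words escape, and the claim holds because $\{\varepsilon\}\in\mathcal L$. Let $W_p\ne\emptyset$. Suppose that $u$ escapes, and let $u_1a$ be its shortest escaping prefix. Then $(x,a)\notin W_p$ for some $x\in R(p,u_1)$, and $x$ is reached by a path in $H_p$. Take the language $L$ of this path. Since $u\in La\Sigma_o^*$, also $u'\in La\Sigma_o^*$. Thus $u'$ uses $(x,a)$ and escapes. If $u$ does not escape, then the cover property gives $R(p,u)\subseteq R(p,u')$. The claim follows by symmetry.

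Now write a word as $w=uzv$. Here $u$ is the longest prefix that escapes from no state of $I$, and $z$ consists of the next $2m+1$ letters, or of all remaining letters if there are fewer. We show that $R(I,w)$ is determined by the signature of $u$, the word $z$, and the signature of the mirror image of $v$ with respect to $\mathcal L^-$.

The signature of $u$ determines $R(I,u)$, and together with $z$ it determines $R(I,uz)$. If $|z|\le2m$, then $v=\varepsilon$ and we are done. Otherwise, let $z=az_1z_2$ with $|z_1|=|z_2|=m$. By Lemma~\ref{lem:escape}, the set $R(I,uaz_1)$ is large. Consider a state $q$. The second signature tells whether the mirror image of $v$ escapes from $q$ in the reversed system.
\begin{itemize}
\item If it does not, then this signature determines $R^-(q,v)$. By~\eqref{eq:meet}, $q\in R(I,w)$ if and only if this set meets $R(I,uz)$.
\item If it does, then $R^-(q,z_2v)$ is large by Lemma~\ref{lem:escape}. Two large sets intersect, so $q\in R(I,w)$ by~\eqref{eq:meet}.
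\end{itemize}
Counting the words $z$ and the two signatures completes Step~1.

\medskip\noindent\emph{Step 2: with high probability, there is a cover of size at most $\ln n+2^{O(\varphi(s))}$.}

Each of the following three arguments applies equally to the reversed system. Together with Step~1, this proves the theorem.

\emph{Arbitrary DESs.} For every transition system on $g$ states and every two of its states, take the language of observations of the paths from the first to the second. These languages form a cover of size at most $g^22^{|\Sigma|g^2}=2^{O(s^2)}$.

\emph{Deterministic DESs.} Any $g$ states span at most $|\Sigma|g$ transitions of $G$. The probability that some $g$ states span at least $2g$ transitions of $N$ is at most
\[
 n^g\binom{kg^2}{2g}\Bigl(\frac rn\Bigr)^{2g}\le\Bigl(\frac{(ekgr)^2}{4n}\Bigr)^{g}=o(1),
\]
because $gr=O(\log n)$. Hence, in the previous cover, we need only the systems with at most $(|\Sigma|+2)g$ transitions. There are $2^{O(s\log(2s))}$ of them.

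\emph{Partially ordered DESs.} The noise may create cycles in the systems $H_p$. Let $Z$ be the set of states $y$ such that a transition of $N$ into $y$ lies on a cycle of some $H_p$. We first bound $|Z|$.

Let $y\in Z$. The pairs of the observable transitions of such a cycle form a set reachable from $\{y\}$, and all states that become known when this set is explored lie in $K(W_p)$. Hence the exploration from $\{y\}$ guided by some string of length $kg$ reveals a set that contains $y$ and has at most $g$ elements. For a fixed string and a fixed step, this has probability at most
\[
 \frac rn\Pr[\operatorname{Bin}(n-1,r/n)\le g]\ \le\ \frac rn\,2^g\Bigl(1-\frac r{2n}\Bigr)^{n-1}\le\ \frac rn\,2^ge^{-r/4}\ \le\ \frac{2^{g+1}}n .
\]
Summing over the states, strings, and steps gives $\mathbb E|Z|\le kg\,2^{kg+g+1}$. By Markov's inequality, $|Z|\le2^{O(s)}(\ln n)^{1/4}$ with high probability.

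Since $G$ is partially ordered, every cycle of $H_p$ with at least two states visits $Z$. Hence a path of $H_p$ that avoids $Z$ never returns to a state that it has left. The label of such a path lies in a pattern $M$ over $\Sigma$ of length less than $g$, all of whose words label paths with the same ends. A path that visits $Z$ is cut at its first visit $y$ and its last visit $y'$. The first and the last piece again never return to a state that they have left, so they yield patterns $M$ and $M'$. The observation of the middle piece lies in $L_{y,y'}=\{u\mid y'\in R(y,u)\}$. Therefore the languages
\[
 P(M)\qquad\text{and}\qquad P(M)\,L_{y,y'}\,P(M'),
\]
for patterns $M,M'$ of length less than $g$ and for $y,y'\in Z$, form a cover. There are $2^{O(g)}$ such patterns. The size of the cover is thus at most $2^{O(s)}(1+|Z|^2)\le2^{O(s)}\sqrt{\ln n}\le\ln n+2^{O(s)}$.
\end{proof}

\subsection{The lower bound}

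For the lower bound, we use many copies of small automata that react to different words.

\begin{lem}\label{lem:copies}
Take at most $n^{1/4}$ automata, each with at most $g\le\min\{s/(8k),n^{1/4}\}$ states. Let $G$ be the disjoint union of $\lfloor\sqrt n\rfloor$ copies of each, padded to $n$ states by isolated states with an observable self-loop. With high probability, every automaton has a copy that no transition of $N$ enters, and a copy that no transition of $N$ leaves.
\end{lem}

\begin{proof}
Each of the two properties holds for the copies independently, with probability at least $(1-r/n)^{kgn}\ge e^{-2kgr}\ge n^{-1/4}$. The probability of failure is at most $2n^{1/4}\exp(-\lfloor\sqrt n\rfloor n^{-1/4})$.
\end{proof}

For $X\subseteq\{1,\dots,h\}^2$, let $E_X=\{0^i1^j\mid(i,j)\in X\}$ and $L_X=E_X^*$. Let $\alpha_X$ be the concatenation of all words of $E_X$ in some order. Then $\alpha_Y\in L_X$ if and only if $Y\subseteq X$.

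\begin{lem}\label{lem:address}
Both $L_X$ and $\{0,1\}^*\setminus L_X$ have NFAs with $O(h)$ states. If $X$ is the graph of a permutation, then they have DFAs with $O(h)$ states.
\end{lem}

\begin{proof}
An automaton for $E_X$ counts the number $i$ of zeros. On the first $1$, it chooses $j$ with $(i,j)\in X$, and then it counts down the remaining $j-1$ ones. Identifying its last state with its initial state gives an automaton for $L_X$. For a permutation, this automaton is deterministic and can be complemented. In general, let $U=\{1,\dots,h\}^2$. The language $L_U$ has a DFA with $O(h)$ states, and the complement of $L_X$ is the union of $\{0,1\}^*\setminus L_U$ and $L_UE_{U\setminus X}L_U$.
\end{proof}

For $h\ge2$, the \emph{addresses} of the deterministic class are the $h!$ graphs of permutations. The addresses of the class of all DESs are the sets $X$ of size $\lfloor h^2/2\rfloor$. In both cases, the number of addresses is between $2^{\Omega(\varphi(h))}$ and $2^{\varphi(h)}$, and two addresses satisfy $\alpha_Y\in L_X$ if and only if $X=Y$.

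\begin{thm}\label{thm:lower}
Let $k\ge3$. There are constants $c,s_0>0$ such that, whenever $s\ge s_0$, each of the three classes contains an $n$-state DES $G$ for which the observer of $G_r$ has at least $2^{2^{c\psi}}$ states with high probability. The initial states are fixed before the perturbation, and $G$ has no unobservable transitions.
\end{thm}

\begin{proof}
Let $\{0,1,\#\}\subseteq\Sigma_o$. For every $h\ge2$, we construct automata $A_1,\dots,A_T$ in the class and binary words $u_1,\dots,u_T$, where $2^{\Omega(\varphi(h))}\le T\le2^{\varphi(h)}$. Each $A_i$ has at most $\kappa h$ states, for a constant $\kappa$, and has a run on every word over $\{0,1,\#\}$. It has a state $f_i$ that is reached by $u_{j_1}\#\cdots u_{j_t}\#$ if and only if $i\in\{j_1,\dots,j_t\}$.

For partially ordered DESs, let the words $u_i$ range over $\{0,1\}^h$. Let $A_i$ be the NFA of the pattern $\{0,1,\#\}^*u_i\#\{0,1,\#\}^*$, with the last state $f_i$.

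For the other two classes, let $X_i$ range over the addresses, and let $u_i=\alpha_{X_i}$. Take the automaton for $L_{X_i}$ from Lemma~\ref{lem:address}, and complete it over $\{0,1\}$ by a rejecting state. Event $\#$ leads from the accepting state to a new absorbing state $f_i$, and from the other old states to the initial state.

Let $h$ be the largest integer with $\kappa h\le s/(8k)$ and $\varphi(h)\le(\log n)/4$. If $s_0$ is large enough, then $h\ge2$, and $\varphi(h)=\Omega(\psi)$ by maximality and~\eqref{eq:phi}. Form $G$ as in Lemma~\ref{lem:copies}, with the initial states of all copies as $I$. With high probability, every $A_i$ has a copy that no noise enters. On these copies, the estimates of $G_r$ coincide with those of $G$. Hence the $2^T$ subsets of $\{1,\dots,T\}$ yield pairwise different nonempty estimates.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give Table~\ref{tab}. Its third column solves $\varphi(s)\asymp\log n$, and its fourth column solves $\varphi(s)\asymp\log\log n$. They also show that the truncation in Theorem~\ref{thm:easy} is needed: for $k\ge3$ and constant $r\ge r_k$, the full observer can still have $2^{n^{\Omega(1)}}$ states.

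\subsection{Initial states chosen after the perturbation}

One may wish to verify the same perturbed system under any initial condition. By Theorem~\ref{thm:upper}, with high probability, the observer decides weak (periodic) detectability for every initial set in time $2^{n^{o(1)}}$ whenever $\psi=o(\log n)$. We now show that the problem is PSpace-hard when $\psi=\Omega(\log n)$.

\begin{thm}\label{thm:adaptive}
Let $k\ge4$. Let $r=O(1)$, $r=O(\log\log n)$, or $r=O(\sqrt{\log n})$ for the class of partially ordered, deterministic, or arbitrary DESs, respectively. Every problem in PSpace has a polynomial-time map from its instances to DESs $G$ of the class with the following property. With high probability, a set $I$ can be found in polynomial time from $G$ and $G_r$ such that $G_r$, with the initial set $I$, is weakly (periodically) detectable if and only if the instance is positive.
\end{thm}

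\begin{proof}
The assumption on $r$ gives $\psi=\Omega(\log n)$. Write $\Sigma_o=\Gamma\cup\{\diamond\}$ with $\Gamma\supseteq\{0,1,\#\}$. We first construct a polynomial number $T$ of automata over $\Gamma$ in the class, each with $O(h)$ states, where $\varphi(h)=O(\log T)$. The instance will be positive if and only if some word is rejected by all of them. For partially ordered DESs, this is Lemma~\ref{lem:patterns}.

For the other two classes, we use one automaton per tape cell, in the spirit of Kozen~\cite{Koz}. Take a Turing machine for the problem that uses $\ell$ cells, moves its head in every step, and has a unique accepting configuration. A configuration is a word of length $\ell$ over a fixed alphabet, and a step rewrites two adjacent symbols by one of finitely many rules. Let $h\ge2$ be least such that there are at least $\ell$ addresses. Assign distinct addresses $X_i$ to the boundaries between the cells $i$ and $i+1$.

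A \emph{command} consists of a binary header of constant length, which encodes a rule and a parity, followed by a word $x\in\{0,1\}^*$ and by $\#$. It \emph{selects} boundary $i$ if $i$ has the given parity and $x\in L_{X_i}$. A DFA $A_0$ of constant size accepts the words that are not sequences of commands.

For $1\le i\le\ell$, the automaton $A_i$ stores the symbol of cell $i$, starting with that of the initial configuration. After reading a header, it knows which of the boundaries of its cell, if any, can be selected. It tests $x$ by Lemma~\ref{lem:address}. In the nondeterministic case, it guesses the outcome and verifies it with the NFA for the language or for its complement. If the boundary is selected, then $A_i$ applies its half of the rule, and it enters an absorbing error state if the stored symbol does not match. It accepts a sequence of commands if an error has occurred or if its final symbol differs from that of the accepting configuration.

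An accepting computation, written with the words $\alpha_{X_i}$, is rejected by all these automata. Conversely, let a word be rejected by all of them. It is a sequence of commands. The boundaries selected by one command have the same parity, so they concern disjoint pairs of cells. As no error occurs, each command has the effect of a sequence of legal rewritings, possibly empty. Hence the machine reaches the accepting configuration. This completes the construction of the automata.

In all three cases, complete every automaton over $\Gamma$ by a rejecting state. Give it a new state with self-loops under $\Sigma_o$, reached by $\diamond$ from its accepting states. Add one more automaton, consisting of an initial state $\clubsuit$ with self-loops under $\Sigma_o$. Let all these automata have at most $\kappa h$ states, and let $n=T^D$ for a large constant $D$. Then $\kappa h\le s/(8k)$. Otherwise, \eqref{eq:phi} would give $\varphi(s)=O(\log T)$ with a constant independent of $D$, whereas $\varphi(s)\ge\psi=\Omega(D\log T)$.

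Form $G$ as in Lemma~\ref{lem:copies}. With high probability, every automaton has a copy whose states have the same outgoing transitions in $G_r$ as in $G$. Let $I$ consist of the initial states of one such copy of each. If $y\in\Gamma^*$ is rejected by all the original automata, then the estimate is $\{\clubsuit\}$ after $y\diamond$ and after all its extensions. If there is no such $y$, then every estimate contains $\clubsuit$ and at least one other state.
\end{proof}

\section{Conclusions}

We analyzed weak detectability of DESs over a fixed alphabet after random observable transitions are added. With at least four observable events and one unobservable event, the hardness for poDFAs survives every constant noise level below $\ln(k-1)$. From $\ln k+2\ln\ln k+O(1)$ on, the problem can be solved in polynomial time with high probability. The observer stays large well beyond this point, and the noise needed to shrink it is different for partially ordered, deterministic, and arbitrary systems. In this sense, the structurally simplest DESs are simpler than the others.

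Three questions remain. The first is the exact threshold for a given $k$; we did not optimize $C_0$, and our bounds are close only for large $k$. The second is whether the algorithm of Theorem~\ref{thm:easy} can be replaced by one that never errs and is fast with high probability. The third is what happens if the noise also deletes or redirects a constant fraction of the transitions.

\end{document}
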